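# Average Regret Minimization without Convex Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of choosing $q$ out of $n$ objects with $d$ criteria so that users with linear preferences are as happy as possible on average. Storandt and Funke showed that, for fixed $d$, greedy selection achieves a $1-1/e$ fraction of the optimal average happiness in polynomial time, also for permutations and for $k$-regret. Their proof relies on duality, convex hulls, triangulations and hyperplane arrangements. We replace these tools by one rounding argument, which shows that their grid heuristic already achieves the full factor $1-1/e$, deterministically and in time $O(nq^d)$ for every $k$. A separate short recursion recovers their result that average regret can be evaluated exactly in polynomial time.

## Introduction

A shop with thousands of products can display only a few on its first page, and its customers disagree on how price, size and quality should be weighted. A good selection leaves most of them with an item almost as useful as their favorite. The *average happiness* of (Storandt and Funke 2019) measures this by integrating the utility of the best displayed item over all weightings, relative to the same integral for the full catalog. The *average regret* is what is missing to 1.

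Greedy selection is known to work well for objectives of this type. The difficulty is that there is a continuum of users, so each greedy step has to compare volumes of $d$-dimensional regions. We show that the guarantee can be obtained without computing any of these volumes.

### Related Work

Maximum regret is due to (Nanongkai et al. 2010) and its relaxation to $k$-regret to (Chester et al. 2014). For the average versions, Storandt and Funke (2019) verify submodularity, invoke the classical greedy theorem, and then compute the required volumes. For $k=1$, they use point-hyperplane duality, a randomized convex hull algorithm, the upper bound theorem and a triangulation of a second hull. For $k\ge2$, they construct a hyperplane arrangement and triangulate its cells. They also propose summing over a grid of preferences, as a heuristic without a guarantee.

Finite sets of preferences were used for maximum regret in (Agarwal et al. 2017; Asudeh et al. 2017). For the related average regret *ratio*, random sampling is analyzed in (Zeighami and Wong 2018), with an additive error and a failure probability. Approximating happiness in that model is studied in (Luenam, Chen, and Wong 2021).

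Our tools are classical. The greedy recurrence is that of (Cornuéjols, Fisher, and Nemhauser 1977; Nemhauser, Wolsey, and Fisher 1978), and we reproduce it without claiming to shorten it. Its tolerance to small relative errors is studied in (Horel and Singer 2016). Paying for errors with the gap between $(1-1/q)^q$ and $1/e$ is a known device, compare (Calinescu et al. 2011). Comparing lattice points with unit cubes goes back to Gauss. Our exact evaluation is a signed form of the pyramid recursion in (Lasserre 1983). Volumes of Boolean combinations of halfspaces were computed by a sweep in (Bieri and Nef 1983).

### Contribution

We reprove the main result of Storandt and Funke: for fixed $d$ and any $k$, greedy selection yields in polynomial time a $1-1/e$ approximation of the average happiness for every prefix, and hence of the accumulated happiness (Theorem 6 and Corollary 7).

The simplification is Lemma 5. Utilities are monotone and homogeneous in the weights, so their grid sum lies between two nearly equal multiples of their integral. This observation takes the place of all the geometric algorithms listed above. It treats all $k$ at once and needs neither general position nor probability.

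The guarantee holds for greedy selection with exact volumes as well. To cover the running time of that variant, we also show how to evaluate the volumes exactly, within the original time bounds (Theorem 9). The approximation algorithm does not depend on this part.

## Preliminaries

We first fix the notation, including $k$-regret from the start.

### Setting and Basic Properties

Let $S\subset\mathbb R^d_+$ consist of $n$ points and let $1\le k,q\le n$. The dimension $d\ge2$ is fixed, and arithmetic operations have unit cost. For $x\in\mathbb R^d_+$, let $c(x)$ be the $k$-th largest of the $n$ values $x^Ts$, $s\in S$. The utility of $A\subseteq S$ is

$$f(A,x)=\max_{s\in A}\,\min\{x^Ts,\,c(x)\},\qquad f(\emptyset,x)=0.$$

For $k=1$, the cap $c(x)$ has no effect. Since all points are non-negative, $f$ is monotone and homogeneous in $x$:

$$f(A,x)\le f(A,y)\ \text{ if } x\le y \text{ coordinatewise},\qquad f(A,tx)=t\,f(A,x)\ \text{ for } t>0. \tag{1}$$

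Preferences range over $\Omega=\{\alpha\in\mathbb R^d_+:\sum_j\alpha_j=1\}$. On each hyperplane $\sum_j x_j=t$ we use Lebesgue measure in the first $d-1$ coordinates.

**Definition 1 (Average Happiness and Regret)** *The happiness volume of $A$ is $V(A)=\int_\Omega f(A,\alpha)\,d\alpha$. Assuming $V(S)>0$, the average happiness is $h(A)=V(A)/V(S)$ and the average $k$-regret is $r(A)=1-h(A)$.*

For an integer $N>d$, we also consider the grid $P=N\Omega\cap\mathbb Z^d$ and the *grid sum*

$$G(A)=\sum_{z\in P}f(A,z).$$

Up to scaling, this is the heuristic of Storandt and Funke with mesh $1/N$.

### Optimization Problems

**Definition 2 (Subset Problem)** *Find a $q$-element subset of $S$ of maximum average happiness. We denote the optimal value by $h_q^*$.*

**Definition 3 (Permutation Problem)** *Find an ordering of $S$ whose prefixes $S_1,\dots,S_n$ maximize the accumulated happiness $\sum_i h(S_i)$.*

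The *greedy algorithm on* a set function $W$ starts from $S_0=\emptyset$ and puts $S_{j+1}=S_j+s$, where $s\in S\setminus S_j$ maximizes $W(S_j+s)$. Ties are broken arbitrarily.

## Modularity and Approximation

The greedy algorithm does slightly better than $1-1/e$ on the function it is given. We show that this surplus pays for giving it $G$ instead of $V$.

### Greedy Selection

A set function $W$ is *monotone* if the gain $W(A+s)-W(A)$ is never negative, and *submodular* if this gain never increases when $A$ grows. It is *supermodular* if $-W$ is submodular.

**Lemma 4** *Each $W\in\{V,G\}$ is monotone and submodular. In particular, $r$ is supermodular. For every $O\subseteq S$ of size $i\ge1$, the greedy algorithm on $W$ satisfies*

$$W(S_i)\ge\Big(1-\frac1e+\frac1{9i}\Big)W(O).$$

*Proof.* Adding $s$ to $A$ raises $f(A,x)$ by $\max\{0,f(\{s\},x)-f(A,x)\}$. This is non-negative and non-increasing in $A$, and so is its integral or sum over $x$.

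Some single element of $O$ attains $f(O,x)$. Hence $f(O,x)-f(S_j,x)$ is at most the sum of the gains at $x$ of the $i$ elements of $O$. Integrating or summing, and using the greedy choice, we get for $j<i$

$$W(O)-W(S_j)\le i\,\big(W(S_{j+1})-W(S_j)\big).$$

Thus $W(O)-W(S_{j+1})\le(1-1/i)(W(O)-W(S_j))$, and so $W(O)-W(S_i)\le(1-1/i)^iW(O)$. Finally, $1-u\le e^{-u-u^2/2}$ on $[0,1]$ gives

$$\Big(1-\frac1i\Big)^i\le\frac{e^{-1/(2i)}}{e}\le\frac1e\cdot\frac{2i}{2i+1}\le\frac1e-\frac1{9i}.\qquad∎$$

### Rounding Preferences

**Lemma 5** *For every $A\subseteq S$,*

$$(N-d)^d\,V(A)\le G(A)\le(N+d)^d\,V(A).$$

*Proof.* By homogeneity, the integral of $f(A,\cdot)$ over $t\Omega$ is $t^dV(A)$. Consider the cell

$$C=\Big\{u\in\mathbb R^d:\ u_1,\dots,u_{d-1}\in[0,1),\ \sum_{j=1}^d u_j=d\Big\}.$$

It has measure 1, and its vectors are non-negative.

The cells $z+C$ with $z\in P$ are disjoint and lie in $(N+d)\Omega$. By (1), we have $f(A,\cdot)\ge f(A,z)$ on $z+C$. This gives the upper bound.

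The cells $z-C$ with $z\in P$ cover $(N-d)\Omega$. Indeed, given $x\in(N-d)\Omega$, choose $u\in C$ with $u_j=\lceil x_j\rceil-x_j$ for $j<d$. Then $x+u$ is non-negative, has coordinate sum $N$, and is integral, so it lies in $P$. By (1), we have $f(A,\cdot)\le f(A,z)$ on $(z-C)\cap(N-d)\Omega$. This gives the lower bound. ∎

### The Approximation Guarantee

**Theorem 6** *Let $N=18d^2q$. Running $q$ rounds of the greedy algorithm on either $V$ or $G$ yields*

$$h(S_i)\ge(1-1/e)\,h_i^*\qquad\text{for all } 1\le i\le q.$$

*On $G$, this takes time $O(nq^d)$, regardless of $k$.*

*Proof.* For $V$, the claim follows from Lemma 4. For $G$, let $O$ be an optimal set of size $i$. Lemmas 4 and 5 give

$$V(S_i)\ge\Big(\frac{N-d}{N+d}\Big)^d\Big(1-\frac1e+\frac1{9q}\Big)V(O).$$

By Bernoulli's inequality, the first factor is at least $1-2d^2/N=1-\frac1{9q}$. The second factor is at most 1, so their product is at least $1-1/e$. Now divide by $V(S)$.

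The grid has at most $(N+1)^{d-1}=O(q^{d-1})$ points. Each $c(z)$ is the $k$-th largest of $n$ numbers and can be found in time $O(n)$ (Blum et al. 1973). If we maintain $f(S_j,z)$ for all $z\in P$, each round takes time $O(n|P|)$. ∎

### Regret and Permutations

**Corollary 7** *For both variants in Theorem 6, the average regret of $S_q$ is within a factor $1+\frac{h_q^*}{e(1-h_q^*)}$ of the optimum, provided $h_q^*<1$. For $q=n$, the greedy order is a $1-1/e$ approximation for the permutation problem.*

*Proof.* We have $r(S_q)\le(1-h_q^*)+h_q^*/e$, and the optimal regret is $1-h_q^*$. For the second claim, sum Theorem 6 over $i$. No ordering accumulates more than $\sum_i h_i^*$. ∎

## Exact Regret Computation

The approximation result is now complete. In this section, we show that $V$ itself can be evaluated in polynomial time.

### Signed Pyramids

A *region* is a set $K\subseteq\mathbb R^D$ with bounded interior, given by $m$ weak linear inequalities and a Boolean rule. The rule decides membership in time $O(m)$ from the truth values of the inequalities. Constant inequalities are allowed. The boundary hyperplanes of the other inequalities are called *walls*.

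**Lemma 8** *For fixed $D$, the volume of a region can be computed in time $O(m^{D+1})$. If the rule is the conjunction of the inequalities and $D\ge2$, time $O(m^{D-1}\log m)$ suffices.*

*Proof.* For $D=0$, the volume is the value of the rule. For $D\ge1$, consider each distinct wall $H$ that avoids the origin, and write it as $a^Tx=1$. Define $K_H^-,K_H^+\subseteq H$ by the rule of $K$, freezing the inequalities with wall $H$ at their truth values on $a^Tx<1$ and on $a^Tx>1$, respectively. Off the other walls, the points of $K_H^\pm$ are limits of interior points of $K$. Hence both sets have bounded interior in $H$ and are regions of dimension $D-1$.

For almost every $x$, the ray $\{tx:t\ge1\}$ starts on no wall, crosses walls one at a time, and eventually stays outside $K$. It crosses no wall through the origin. Its number of exits from $K$ minus its number of entries is $\mathbf 1_K(x)$. Writing $\operatorname{pyr}B=\{ty:y\in B,\ 0<t<1\}$, this reads

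$$\mathbf 1_K(x)=\sum_H\big(\mathbf 1_{\operatorname{pyr}K_H^-}(x)-\mathbf 1_{\operatorname{pyr}K_H^+}(x)\big).$$

We integrate this identity. For $B\subseteq H$ and $a_\ell\ne0$, the pyramid formula gives $\operatorname{vol}_D(\operatorname{pyr}B)=\operatorname{vol}_{D-1}(B')/(D|a_\ell|)$, where $B'$ arises from $B$ by deleting coordinate $\ell$. The inequalities for $B'$ are obtained by eliminating $x_\ell$ using $a^Tx=1$. So the running time satisfies $T_D\le2m(T_{D-1}+O(m))$ with $T_0=O(m)$, which proves the first bound.

Conjunctions remain conjunctions. For them we stop at $D=2$, where the intersection of $m$ halfplanes, and thus its area, can be found in time $O(m\log m)$ (Shamos and Hoey 1976). ∎

### The Happiness Volume

**Theorem 9** *For every $A\subseteq S$, the values $V(A)$, $h(A)$ and $r(A)$ can be computed exactly in time $O(n^{d+1})$, and in time $O(n^{d-1}\log n)$ if $k=1$. Hence the greedy algorithm on $V$ also runs in polynomial time.*

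*Proof.* In the coordinates $(\alpha_1,\dots,\alpha_{d-1},y)$, the value $V(A)$ is the volume of the following region: $\alpha\in\Omega$, $y\ge0$, and $y\le\alpha^Ts$ holds for at least $k$ points of $S$ and at least one point of $A$. Apply Lemma 8 with $D=d$ and $m=n+d+1$.

For $k=1$ and $A\neq\emptyset$, we pass to the complement, as Storandt and Funke do. Let $U$ be the largest coordinate occurring in $S$. Then $U/(d-1)!-V(A)$ is the volume of the conjunction of $\alpha\in\Omega$, $y\le U$, and $y\ge\alpha^Ts$ for all $s\in A$.

The greedy algorithm needs at most $nq$ evaluations of $V$. ∎

For $k=1$ and every $d\ge2$, this is within the $O(n\log n+n^{d^2/4})$ time of the original hull construction and triangulation.

## Conclusions and Future Work

The polynomial-time $1-1/e$ guarantee for average happiness follows from the greedy recurrence and from rounding preferences to a grid. The rounding step uses only monotonicity and homogeneity, which is why $k$-regret needs no extra argument. We have not revisited the separate steepness bound for the reverse greedy algorithm, which Storandt and Funke import from earlier work by way of supermodularity.

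Our mesh $1/(18d^2q)$ is much finer than those that performed well in their experiments. It would be interesting to know whether a mesh independent of $q$ preserves the full factor $1-1/e$.
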